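\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\phi}{\varphi}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UA}{\mathrm{UA}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\rise}[2]{#1^{\overline{#2}}}

\begin{document}
\title{A first moment proof of the influence of the seed \\ in the uniform attachment model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Eldan, Mossel and R\'acz proved that uniform attachment trees grown from two non-isomorphic seeds, each with at least three vertices, stay apart in total variation.
We give a short, self-contained proof of their theorem.
It rests on a weighted count of the copies of a fixed tree, in which the weight of every single copy is a martingale with values in $[0,1]$.
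The proof needs only first moments.
\end{abstract}

\section{Introduction}\label{sec:intro}

A uniform attachment tree grows one leaf at a time, and each new leaf picks its neighbor uniformly at random.
Suppose that the growth starts from a given tree, the \emph{seed}, and that much later we are shown only the shape of the result.
Does this shape still carry information about the seed?

\medskip

Let $S$ be a tree with $|S|\ge 2$ vertices.
The process $(\UA(n,S))_{n\ge |S|}$ starts at $S$, and passes from time $n$ to time $n+1$ by joining a new vertex to one of the $n$ existing vertices, chosen uniformly and independently of the past.
Given two seeds $S$ and $T$, put
\[
\delta(S,T)=\lim_{n\to\infty}\TV\big(\UA(n,S),\UA(n,T)\big),
\]
where $\TV$ is the total variation distance between the laws of the isomorphism classes.
Both processes follow the same Markov kernel, so this distance cannot increase with $n$ and the limit exists.
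Our aim is a simple proof of the main result of Bubeck, Eldan, Mossel and R\'acz~\cite{BEMR}.

\begin{theorem}[\cite{BEMR}]\label{thm:main}
If $S$ and $T$ are non-isomorphic trees, each with at least $3$ vertices, then $\delta(S,T)>0$.
\end{theorem}

The simplest of our statistics also recovers the second result of that paper.

\begin{theorem}[\cite{BEMR}]\label{thm:stars}
Let $S_k$ be the star with $k$ vertices. For every seed $T$, we have $\delta(S_k,T)\to1$ as $k\to\infty$.
\end{theorem}

\subsection{Our approach and comparison with earlier proofs}\label{sec:approach}

Bubeck, Mossel and R\'acz~\cite{BMR} raised the question for preferential attachment, and answered it for seeds with different degree profiles.
Curien, Duquesne, Kortchemski and Manolescu~\cite{CDKM} settled that model by counting embeddings of \emph{decorated trees}, which carry an integer label at each vertex.
They combine these counts into martingales and prove that the martingales are bounded in $L^2$.
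The proof in~\cite{BEMR} follows the same plan, with subtree sizes in the role of degrees.
Marchand and Manolescu~\cite{MM} later treated affine preferential attachment.
They showed that one well-chosen decorated tree can replace the linear combination, but they too estimate second moments.

\medskip

We keep two ideas from these works.
As in~\cite{BEMR}, a copy of a small tree $\tau$ in a large tree is weighted according to the sizes of the pieces left when its edges are deleted.
As in~\cite{CDKM}, we look at a minimal $\tau$ for which the two seeds give different expectations.

\medskip

The simplification comes from the choice of weight, in which a piece of size $a$ contributes the factor $a(a+1)$.
After normalization, the weight of each copy is a classical P\'olya urn martingale.
The expected total weight therefore changes only when new copies appear, and this has two consequences.
First, a new copy of $\tau$ is an old copy of a smaller tree with a leaf added.
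For a minimal $\tau$ the new copies thus contribute equally under both seeds, and the gap between the expectations never changes.
Second, the copies that appear after a large fixed time have small expected total weight, while the earlier ones are bounded in number.
Hence the gap survives when the statistic is truncated at a constant, and a gap for a bounded statistic is a lower bound on total variation.

\subsection{Further related work}\label{sec:related}

A companion problem is to locate the oldest vertices in the observed tree.
See Bubeck, Devroye and Lugosi~\cite{BDL} for the root, and Lugosi and Pereira~\cite{LP} and Devroye and Reddad~\cite{DR} for larger seeds.
R\'acz and Sridhar~\cite{RS} use Theorem~\ref{thm:main} to detect correlation between two trees that initially grow together.
B\"aumler, R\'acz, Ross and Sridhar~\cite{BRRS} study a model in which the correlation is spread over the whole evolution.

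\section{Embeddings and their weights: simple examples}\label{sec:weights}

We define the statistics in Section~\ref{sec:prelim} and illustrate them in Sections~\ref{sec:example} and~\ref{sec:stars}.
The proof of Theorem~\ref{thm:main} consists of Sections~\ref{sec:prelim} and~\ref{sec:proof} alone.

\subsection{Preliminary facts}\label{sec:prelim}

Write $\rise{n}{j}=n(n+1)\cdots(n+j-1)$.
Let $\tau$ and $t$ be trees with $r$ and $n$ vertices, respectively.
An \emph{embedding} $\phi:\tau\to t$ is an injective map of vertices that sends edges to edges.
Deleting the $r-1$ image edges splits $t$ into $r$ components, one containing each vertex $\phi(v)$.
Call this component the \emph{piece} of $v$, and let $a_v$ be its number of vertices, so that $\sum_v a_v=n$.
Define
\[
W(\phi,t)=\frac{1}{\rise{n}{2r}}\prod_{v\in\tau}a_v(a_v+1)
\qquad\text{and}\qquad
X_\tau(t)=\sum_{\phi:\tau\to t}W(\phi,t).
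\]
The statistic $X_\tau(t)$ depends only on the isomorphism class of $t$.
If $\tau$ is a single vertex, then there are $n$ embeddings, each of weight $1$, so $X_\tau(t)=n$.

\begin{lemma}\label{lem:urn}
Let $T_n=\UA(n,S)$. Condition on $T_N$ for some $N\ge|S|$, and fix an embedding $\phi:\tau\to T_N$.
Then $(W(\phi,T_n))_{n\ge N}$ is a martingale with values in $[0,1]$.
\end{lemma}

\begin{proof}
The numerator of $W(\phi,T_n)$ is at most $(n(n+1))^r\le\rise{n}{2r}$.
The next vertex joins the piece of $v$ with probability $a_v/n$, in which case the numerator is multiplied by $(a_v+2)/a_v$.
On average, then, the numerator is multiplied by $\sum_v(a_v+2)/n=(n+2r)/n$.
This is exactly the factor by which the denominator grows.
\end{proof}

\subsection{A simple example}\label{sec:example}

Let $e$ be the tree with a single edge.
By Lemma~\ref{lem:urn}, the edges already present at time $j$ cause no change in the mean of $X_e$.
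The edge added at time $j+1$ has pieces of sizes $1$ and $j$, and it is the image of two embeddings.
Therefore
\begin{equation}\label{eq:edge}
\E X_e(\UA(n,S))=X_e(S)+\sum_{j=|S|}^{n-1}\frac{4j}{(j+2)(j+3)(j+4)}.
\end{equation}
For the path $P_4$ and the star $S_4$ on four vertices,
\[
X_e(P_4)=\frac{2(24+36+24)}{840}=\frac{7}{35},
\qquad
X_e(S_4)=\frac{2(24+24+24)}{840}=\frac{6}{35}.
\]
Thus the two means converge, and they differ by exactly $1/35$ at all times.
Proposition~\ref{prop:limits} below turns this into $\delta(P_4,S_4)>0$.

\subsection{Large stars: a proof of Theorem~\ref{thm:stars}}\label{sec:stars}

The argument is essentially that of~\cite{BEMR}.
We have $X_e(S_k)=4(k-1)^2/((k+1)(k+2)(k+3))\le4/k$, so~\eqref{eq:edge} gives $\E X_e(\UA(n,S_k))\le 8/k$.
By Markov's inequality, $X_e(\UA(n,S_k))$ exceeds $k^{-1/2}$ with probability at most $8k^{-1/2}$.

Now fix an edge of $T$.
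The sizes of its two sides in $\UA(n,T)$ form a standard two-color P\'olya urn.
By the classical limit theorem for this urn, the fraction of vertices on one side converges almost surely to a beta distributed variable $U\in(0,1)$.
Hence $\liminf_n X_e(\UA(n,T))\ge U^2(1-U)^2$, and Fatou's lemma gives
\[
\delta(S_k,T)\ge\P\big(U^2(1-U)^2>k^{-1/2}\big)-8k^{-1/2}.
\]
The right side tends to $1$ as $k\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\textbf{Notation.}
Let $x^S_\tau(n)=\E X_\tau(\UA(n,S))$.
For a tree $\tau$ with at least two vertices, let $L(\tau)$ be its set of leaves, and let $\tau-u$ be the tree obtained by deleting a leaf $u$.

\subsection{Distinguishing statistics}\label{sec:statistics}

The theorem follows from two facts about these means, which are proved in the next two subsections.

\begin{lemma}\label{lem:rec}
If $|\tau|=r\ge2$, then for every seed $S$ and every $n\ge|S|$,
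\begin{equation}\label{eq:rec}
x^S_\tau(n+1)=x^S_\tau(n)+\frac{2}{(n+2r-2)(n+2r-1)(n+2r)}\sum_{u\in L(\tau)}x^S_{\tau-u}(n).
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:limits}
If $|\tau|\ge2$, then for every seed $S$ the sequence $x^S_\tau(n)$ is nondecreasing and has a finite limit $x^S_\tau(\infty)$.
Moreover, if $x^S_\tau(\infty)\ne x^T_\tau(\infty)$, then $\delta(S,T)>0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $|S|\le|T|=k$.
Say that a tree $\tau$ is \emph{distinguishing} if $x^S_\tau(n)\ne x^T_\tau(n)$ for some $n\ge k$.

We first check that $T$ is distinguishing.
On trees with $k$ vertices, $X_T$ is positive on the isomorphism class of $T$ and zero elsewhere, so
\[
x^S_T(k)=\P\big(\UA(k,S)\cong T\big)\,x^T_T(k),\qquad x^T_T(k)>0.
\]
If $|S|=k$, this probability is $0$.
If $|S|<k$, it is less than $1$, because the number of leaves of $\UA(k,S)$ is not deterministic.
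Indeed, that number stays constant if every new vertex attaches to a current leaf.
It increases if every new vertex attaches to a non-leaf of $S$, and such a vertex exists since $|S|\ge3$.

Now let $\tau$ be a distinguishing tree with as few vertices as possible.
The one-vertex tree has mean $n$ under both seeds, so $|\tau|\ge2$.
By minimality, $x^S_{\tau-u}(n)=x^T_{\tau-u}(n)$ for all $u\in L(\tau)$ and all $n\ge k$.
Lemma~\ref{lem:rec} then shows that $x^S_\tau(n)-x^T_\tau(n)$ is the same for all $n\ge k$.
This constant is nonzero because $\tau$ is distinguishing, and Proposition~\ref{prop:limits} gives $\delta(S,T)>0$.
\end{proof}

\subsection{The recurrence}\label{sec:rec}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Write $T_n=\UA(n,S)$ and condition on $T_n$.
Let $z$ be the vertex added at time $n+1$.
The embeddings $\tau\to T_{n+1}$ that avoid $z$ are the embeddings into $T_n$.
By Lemma~\ref{lem:urn}, their expected total weight in $T_{n+1}$ is $X_\tau(T_n)$.

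Any other embedding $\phi$ sends a leaf $u$ of $\tau$ to $z$, and restricts to an embedding $\psi:\tau-u\to T_n$.
Conversely, fix such a pair $(u,\psi)$, and let $p$ be the neighbor of $u$ in $\tau$.
Setting $\phi(u)=z$ extends $\psi$ to an embedding exactly when $z$ attaches to $\psi(p)$, which has probability $1/n$.
In that case the piece of $u$ is $\{z\}$, and the other pieces are those of $\psi$ in $T_n$.
The expected contribution of $(u,\psi)$ is therefore
\[
\frac1n\cdot\frac{2\,\rise{n}{2r-2}}{\rise{(n+1)}{2r}}\,W(\psi,T_n)
=\frac{2\,W(\psi,T_n)}{(n+2r-2)(n+2r-1)(n+2r)}.
\]
Summing over $(u,\psi)$ and taking expectations gives~\eqref{eq:rec}.
\end{proof}

\subsection{From means to total variation}\label{sec:trunc}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
We prove the first claim by induction on $r=|\tau|$.
Each $x^S_{\tau-u}(n)$ is $O(n)$: it equals $n$ if $r=2$, and it is bounded by the induction hypothesis if $r\ge3$.
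So the increments in~\eqref{eq:rec} are nonnegative and $O(n^{-2})$, hence summable.

For the second claim, suppose by symmetry that $x^S_\tau(\infty)>x^T_\tau(\infty)$.
Fix $N\ge\max\{|S|,|T|\}$ such that $x^S_\tau(N)>x^T_\tau(\infty)$, and let $f=\min\{X_\tau,N^r\}$.
Write $T_n=\UA(n,S)$.
There are at most $N^r$ embeddings of $\tau$ into $T_N$, and each has weight at most $1$ at every time $n\ge N$.
Hence
\[
f(T_n)\ge\sum_{\phi:\tau\to T_N}W(\phi,T_n).
\]
By Lemma~\ref{lem:urn}, the right side has mean $x^S_\tau(N)$.
For the other seed, $\E f(\UA(n,T))\le x^T_\tau(n)\le x^T_\tau(\infty)$.
Since $f$ takes values in $[0,N^r]$, we obtain for every $n\ge N$ that
\[
\TV\big(\UA(n,S),\UA(n,T)\big)
\ge\frac{\E f(\UA(n,S))-\E f(\UA(n,T))}{N^r}
\ge\frac{x^S_\tau(N)-x^T_\tau(\infty)}{N^r}>0.
\]
The last bound does not depend on $n$, so $\delta(S,T)>0$.
\end{proof}

\section{Discussion}\label{sec:discussion}

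We close by explaining which parts of the earlier proofs have been avoided, and by mentioning questions that the argument leaves unanswered.

\subsection{Comparison to \cite{BEMR} and \cite{MM}}

\textbf{No decorations.}
The statistics of~\cite{BEMR} are built from falling factorials of the piece sizes.
Their recurrence, of which Lemma~\ref{lem:rec} is the analogue, contains terms in which a label is lowered, so all smaller labelings must be carried along.
Rising factorials produce no such terms, and one exponent can be used at every vertex.
We take the exponent $2$ to make the increments summable: with the factor $a$ in place of $a(a+1)$, the mean of the normalized edge statistic grows like $\log n$.
Squared piece sizes already appear in the introductory example of~\cite{BEMR}, and labels of at least $2$ serve a similar purpose in~\cite{MM}.

\medskip

\textbf{No linear combinations.}
In~\cite{CDKM,BEMR} the lower order terms of the recurrence are removed by recursively constructed coefficients, whose growth must then be estimated.
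Here these terms cancel between the two seeds, because minimality is imposed at all times $n\ge k$ at once.
The strategy of working with a single well-chosen tree is due to~\cite{MM}.

\medskip

\textbf{No second moments.}
The proofs in~\cite{CDKM,BEMR,MM} all pass from means to total variation through an $L^2$ bound.
In~\cite{BEMR} this is the hardest step.
It involves gluing pairs of embeddings, trees with zero labels, and a tail bound for the diameter.
The truncation in Section~\ref{sec:trunc} replaces all of it.

\subsection{Open problems}

\begin{enumerate}
\item Our proof finds a distinguishing tree with at most $\max\{|S|,|T|\}$ vertices. How large can the smallest one be when $|S|=|T|=k$? How small can $\delta(S,T)$ be for such non-isomorphic seeds?
\item Lemma~\ref{lem:urn} uses that edges are cuts and that a piece attracts new vertices in proportion to its size. Is there a substitute for it in the models with several edges per step, or with nonlinear attachment, that are proposed in~\cite{BEMR}?
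\end{enumerate}

\begin{thebibliography}{9}

\bibitem{BRRS}
J.~B\"aumler, M.~Z. R\'acz, N.~Ross and A.~Sridhar.
Correlated uniform attachment trees.
arXiv:2606.02472, 2026.

\bibitem{BDL}
S.~Bubeck, L.~Devroye and G.~Lugosi.
Finding Adam in random growing trees.
arXiv:1411.3317, 2014.

\bibitem{BEMR}
S.~Bubeck, R.~Eldan, E.~Mossel and M.~Z. R\'acz.
From trees to seeds: on the inference of the seed from large trees in the uniform attachment model.
\emph{Bernoulli}, 23(4A):2887--2916, 2017. arXiv:1409.7685.

\bibitem{BMR}
S.~Bubeck, E.~Mossel and M.~Z. R\'acz.
On the influence of the seed graph in the preferential attachment model.
\emph{IEEE Transactions on Network Science and Engineering}, 2(1):30--39, 2015.

\bibitem{CDKM}
N.~Curien, T.~Duquesne, I.~Kortchemski and I.~Manolescu.
Scaling limits and influence of the seed graph in preferential attachment trees.
\emph{Journal de l'\'Ecole polytechnique, Math\'ematiques}, 2:1--34, 2015.

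\bibitem{DR}
L.~Devroye and T.~Reddad.
On the discovery of the seed in uniform attachment trees.
arXiv:1810.00969, 2018.

\bibitem{LP}
G.~Lugosi and A.~S. Pereira.
Finding the seed of uniform attachment trees.
arXiv:1801.01816, 2018.

\bibitem{MM}
D.~C. Marchand and I.~Manolescu.
Influence of the seed in affine preferential attachment trees.
\emph{Bernoulli}, 26(3):1665--1705, 2020.

\bibitem{RS}
M.~Z. R\'acz and A.~Sridhar.
Correlated randomly growing graphs.
arXiv:2004.13537, 2020.

\end{thebibliography}

\end{document}
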